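\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathscr G}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Khinchin--Kahane inequality for metric groups]{The
Khinchin--Kahane inequality for metric groups without dilation, with
asymptotically sharp constants in the abelian case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khare and Rajaratnam compared the $p$th moment of a Rademacher sum $S$ in
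an abelian metric group with the $q$th moment of a dilate $2^lS$, where
$2^l>q$. We show that for $1\le p\le q$ the inequality holds without the
dilation, with a constant of the optimal order $\sqrt{q/p}$. We then
determine the best constant up to a factor $1+o(1)$ as $q\to\infty$,
uniformly in $p$. For fixed $p$ it is asymptotic to the ratio of Gaussian
moments. For $q=2p$ it tends to $3^{9/16}$, whereas the limit for Banach
spaces is $\sqrt2$.

We also extend the two-sided moment estimate of Dilworth and
Montgomery-Smith to all abelian metric groups. Finally, the inequality
holds in every group with a left-invariant metric, and over this class
the best constant has order $q/(p+\log q)$.
\end{abstract}
\maketitle

\section{Introduction}

The Khinchin--Kahane inequality says that all moments of the norm of a
randomly signed sum are comparable. It is due to Khinchin \cite{Khi} for
scalars and to Kahane \cite{Kah} for vectors. We first recall a
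quantitative form of it. Throughout, $r=(r_1,\dots,r_n)$ is a vector of
independent uniform signs, $\|\cdot\|_p$ is the $L^p$-norm, $Z$ is a
standard Gaussian variable, and $\gamma_p:=\|Z\|_p$.

\begin{theorem}[Kahane \cite{Kah}; Borell \cite{Bor}; Lata{\l}a and
Oleszkiewicz \cite{LO}]\label{Tbanach}
For $1\le p\le q<\infty$, let $C_{p,q}$ be the least constant such that
\[
\E\Big[\Big\|\sum_{i=1}^n r_ix_i\Big\|^q\Big]^{1/q}\le
C_{p,q}\,\E\Big[\Big\|\sum_{i=1}^n r_ix_i\Big\|^p\Big]^{1/p}
\]
for all finite sequences in all Banach spaces. Then $C_{p,q}<\infty$.
Moreover, $C_{1,2}=\sqrt2$, and $C_{p,q}\le\sqrt{(q-1)/(p-1)}$ if $p>1$.
\end{theorem}

The central limit theorem gives $C_{p,q}\ge\gamma_q/\gamma_p$. For the
asymptotics of $C_{p,q}$ at large moments, see Oleszkiewicz \cite{Ol}.

The sum $\sum_i r_ix_i$ and its length make sense in any \emph{abelian
metric group}, that is, an abelian group with a translation-invariant
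metric. Examples include tori, finite abelian groups with word metrics,
and the spaces $L^s$ for $0\le s<1$. Khare and Rajaratnam proved the
following in this setting.

\begin{theorem}[Khare and Rajaratnam \cite{KR}]\label{TKR}
Let $S=\sum_{i=1}^nr_ix_i$ with the $x_i$ in an abelian metric group
$(\G,d)$. If $p,q\ge1$ and the integer $l$ satisfies $2^{l-1}\le q<2^l$,
then
\[
\|d(0,2^lS)\|_q\le 64q^2(q/4)^{1/q}\,\|d(0,S)\|_p .
\]
\end{theorem}

The dilation by $2^l$ can lose all information: in a group of exponent
$4$, the left side is zero for every $q\ge2$. It is removed in \cite{KR}
for \emph{normed} groups, those with $d(0,kx)=|k|\,d(0,x)$ for $k\in\Z$,
by embedding them in Banach spaces. Without homogeneity, the closest
result we know is \cite[Theorem~B]{KR2}, which compares moments of maxima
of partial sums. Combined with symmetrization and a maximal inequality,
it can be used to remove the dilation, but with a constant of order
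$q/(p+\log q)$. That rate corresponds to Poisson tails, whereas
Theorem~\ref{Tbanach} gives Gaussian tails.

We now describe our results. For $1\le p\le q<\infty$, let $K_{p,q}$ be
the least constant such that
\begin{equation}\label{Emain}
\|d(0,S)\|_q\le K_{p,q}\,\|d(0,S)\|_p
\end{equation}
for all Rademacher sums in all abelian metric groups. Our main result,
Theorem~\ref{Tmain}, shows that $K_{p,q}\le4\sqrt{q/p}$, and that
\begin{equation}\label{Easymp}
K_{p,q}=(1+o(1))\,\frac{\gamma_q}{\gamma_p}\cdot
\frac{\kappa(q/p)}{\sqrt{q/p}}
\qquad\text{as $q\to\infty$, uniformly in $p\in[1,q]$.}
\end{equation}
Here $\kappa$ is an explicit function (Definition~\ref{Dkappa}). It
equals the square root at odd squares, exceeds it elsewhere, and is
asymptotic to it at infinity. So for fixed $p$, abelian metric groups
have asymptotically the same constant as the real line. When $q/p$ tends
to a finite limit that is not an odd square, their limiting constant is
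strictly larger than that of Banach spaces. We do not find $K_{p,q}$
exactly for fixed $p<q$; for instance, we only show that
$\sqrt2\le K_{1,2}\le\sqrt3$.

There are two further results. Theorem~\ref{Tmoments} computes
$\|d(0,S)\|_q$ up to absolute factors for each individual sum in an
abelian metric group. This was known for Banach spaces \cite{DM} and for
normed groups \cite{KR}. Theorem~\ref{Tnonab} proves the analogue of
\eqref{Emain} in all groups with a left-invariant metric, and shows that
there the best constant has order $q/(p+\log q)$. Thus the inequality
survives without commutativity, but its Gaussian growth rate does not.

In the abelian case, our substitute for convexity is that
$y\mapsto d(0,\sum_iy_ix_i)$ extends from $\{\pm1\}^n$ to a function on
$\R^n$ that is subadditive for odd numbers of summands. We prove this by
systematic sampling, a device going back to Madow \cite{Mad}. It lets us
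adapt Borell's hypercontractive argument \cite{Bor}. The finer results
use a coordinate-by-coordinate entropy coupling in the manner of Marton
\cite{Mar}, together with a variational argument that produces an
approximate linear minorant of the length. Couplings with a prescribed
sum also appear in recent work on Talagrand's convexity problem
\cite{HST}, whose results we do not use.

\section{The Khinchin--Kahane inequality without dilation}\label{Smain}

In this section and the next, $x_1,\dots,x_n$ lie in an abelian metric
group $(\G,d)$. We write $\mu$ for the uniform measure on $\{\pm1\}^n$
and $|\cdot|$ for the Euclidean norm, and set
\[
f(y):=d\Big(0,\sum_{i=1}^ny_ix_i\Big),\qquad y\in\Z^n .
\]
The function $f$ is nonnegative, even and subadditive. Its norms
$\|f\|_p$ are taken with respect to $\mu$.

\subsection{Randomized rounding}

We begin by extending $f$ from sign vectors to real vectors.

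\begin{definition}
An \emph{odd rounding} of $t\in\R$ is a random variable with mean $t$
whose values lie in a pair of consecutive odd integers. Its law is
determined by $t$. For $h\in\R^n$, put
\[
F(h):=\E f(R_1,\dots,R_n),
\]
where the $R_i$ are independent odd roundings of the $h_i$.
\end{definition}

The function $F$ is continuous, even and nonnegative. On the solid cube
it is the multi-affine extension of $f|_{\{\pm1\}^n}$:
\begin{equation}\label{Emulti}
F(h)=\E\Big[f(r)\prod_{i=1}^n(1+h_ir_i)\Big],\qquad h\in[-1,1]^n .
\end{equation}
In particular $F=f$ on $\{\pm1\}^n$, and $F(0)=\|f\|_1$.

\begin{lemma}\label{Lround}
Any $t_1,\dots,t_k\in\R$ have odd roundings $R_1,\dots,R_k$, defined on
one probability space, such that $|\sum_j(R_j-t_j)|\le2$ and, if $k$ is
odd, $\sum_jR_j$ is an odd rounding of $\sum_jt_j$.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[0,1)$. For each $c\in\R$, the variable
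$\lfloor U+c\rfloor$ has mean $c$, and its values lie in a pair of
consecutive integers. Put $c_0:=0$, $c_j:=c_{j-1}+(t_j-1)/2$, and
\[
R_j:=1+2\big(\lfloor U+c_j\rfloor-\lfloor U+c_{j-1}\rfloor\big).
\]
Then $R_j=1+2\lfloor U_j+(t_j-1)/2\rfloor$, where the fractional part
$U_j$ of $U+c_{j-1}$ is again uniform. So $R_j$ is an odd rounding of
$t_j$. Both assertions now follow from
$\sum_jR_j=k+2\lfloor U+c_k\rfloor$ and $\sum_jt_j=k+2c_k$.
\end{proof}

\begin{prop}\label{Psub}
If $k$ is odd and $h^1,\dots,h^k\in\R^n$, then
\[
F(h^1+\dots+h^k)\le F(h^1)+\dots+F(h^k).
\]
In particular, $F(h)\le kF(h/k)$ for all $h\in\R^n$ and odd $k\ge1$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{Lround} independently in each coordinate. This gives
random vectors $R^1,\dots,R^k\in\Z^n$ with $\E f(R^j)=F(h^j)$ and
$\E f(\sum_jR^j)=F(\sum_jh^j)$. Now use the subadditivity of $f$.
\end{proof}

\subsection{The main theorem}

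The restriction to odd $k$ in Proposition~\ref{Psub} shows up in the best
constant through the following function.

\begin{definition}\label{Dkappa}
Given $\lambda\ge1$, choose an odd integer $k\ge1$ and $\alpha\in[0,1]$
with
\[
\frac1\lambda=\frac{1-\alpha}{k^2}+\frac{\alpha}{(k+2)^2},
\qquad\text{and set}\qquad
\kappa(\lambda):=k^{1-\alpha}(k+2)^{\alpha}.
\]
\end{definition}

The function $\kappa$ is continuous, and
\begin{equation}\label{Ekappa}
\sqrt\lambda\le\kappa(\lambda)\le\tfrac43\sqrt\lambda,\qquad
\lim_{\lambda\to\infty}\kappa(\lambda)/\sqrt\lambda=1 .
\end{equation}
Indeed, $\log(\kappa(\lambda)/\sqrt\lambda)$ is the gap at $x=1/\lambda$
between the strictly convex function $-\frac12\log x$ and its chord over
$[(k+2)^{-2},k^{-2}]$. The gap vanishes only at the endpoints, and is at
most $\log(1+2/k)$. Its maximum is an increasing function of the ratio of
the endpoints, so it is largest when $k=1$. In that case it equals
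$c-\frac12-\frac12\log(2c)=0.283\ldots<\log\frac43$, where
$c=\frac98\log3$.

\begin{theorem}[Khinchin--Kahane]\label{Tmain}
For $1\le p\le q<\infty$, the best constant $K_{p,q}$ in \eqref{Emain}
over all abelian metric groups has the following properties.
\begin{enumerate}
\item We have $\gamma_q/\gamma_p\le K_{p,q}\le4\sqrt{q/p}$. Moreover,
$K_{1,2}\le\sqrt3$, and
\[
K_{p,q}\le\kappa\Big(\frac{q-1}{p-1}\Big)\qquad\text{if }p>1 .
\]
\item For each $p_0\ge1$ there is a constant $C(p_0)$ such that
\[
K_{p,q}\le\frac{\gamma_q}{\gamma_p}+C(p_0)\,q^{1/3}
\qquad\text{if }p\le p_0 .
\]
\item The asymptotic formula \eqref{Easymp} holds as $q\to\infty$,
uniformly in $p\in[1,q]$.
\end{enumerate}
\end{theorem}

By Stirling's formula,
\begin{equation}\label{Estirling}
\gamma_q=\sqrt{q/e}\,\big(1+O(1/q)\big),
\end{equation}
so the error term in (2) is of lower order. Since
$d(0,2^lS)\le2q\,d(0,S)$ when $2^{l-1}\le q$, part (1) implies
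Theorem~\ref{TKR} with the smaller constant $8q^{3/2}$. The real line
shows that $q^{3/2}$ is the optimal order there. Part (3) gives, for
example, $K_{p,2p}\to\kappa(2)=3^{9/16}=1.855\ldots$ as $p\to\infty$,
while $C_{p,2p}\to\sqrt2$.

We prove part (1) now, and the other two parts in Section~\ref{Ssharp}.
We use Bonami's hypercontractive inequality \cite{Bon}: if $F$ is the
multi-affine extension of a real function $f$ on $\{\pm1\}^n$, then
\begin{equation}\label{Ebonami}
\|F(\rho r)\|_q\le\|f\|_p\qquad
\text{for }1<p\le q<\infty,\quad0\le\rho\le\sqrt{(p-1)/(q-1)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Tmain}(1)]
The lower bound follows from the central limit theorem, with $\G=\R$ and
$x_i=n^{-1/2}$. We prove the upper bounds in three steps.\medskip

\noindent\textbf{Step 1.}
Let $p>1$, and put $q_k:=1+k^2(p-1)$ for odd $k\ge1$. By
Proposition~\ref{Psub} and \eqref{Ebonami},
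\[
\|f\|_{q_k}\le k\,\|F(r/k)\|_{q_k}\le k\,\|f\|_p .
\]
Let $k,\alpha$ be as in Definition~\ref{Dkappa} for
$\lambda=(q-1)/(p-1)$, so that $q_k\le q\le q_{k+2}$. Define $\eta$ by
$1/q=(1-\eta)/q_k+\eta/q_{k+2}$. Then
\[
\eta=\frac{q-q_k}{q_{k+2}-q_k}\cdot\frac{q_{k+2}}{q}
\le\frac{q-q_k}{q_{k+2}-q_k}\cdot\frac{q_{k+2}-1}{q-1}=\alpha .
\]
H\"older's inequality gives
$\|f\|_q\le k^{1-\eta}(k+2)^\eta\|f\|_p\le\kappa(\lambda)\|f\|_p$.
\medskip

\noindent\textbf{Step 2.}
Fix $I\subseteq\{1,\dots,n\}$. Put $u:=\sum_{i\in I}r_ix_i$ and
$v:=\sum_{i\notin I}r_ix_i$, and let $X:=d(0,u+v)$ and $Y:=d(0,u-v)$. By
the triangle inequality, both $d(0,2u)$ and $d(0,2v)$ lie between $|X-Y|$
and $X+Y$. Since $u$ and $v$ are independent,
\[
\E(X-Y)^2\le\E\, d(0,2u)\cdot\E\, d(0,2v)\le4\|f\|_1^2 .
\]
Now average over a uniformly random $I$, independent of $r$. Then $X$ and
$Y$ become independent copies of $f(r)$, and the left side becomes
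$2\|f\|_2^2-2\|f\|_1^2$. Hence $K_{1,2}\le\sqrt3$.\medskip

\noindent\textbf{Step 3.}
If $p\ge2$, then Step 1 and \eqref{Ekappa} give
$K_{p,q}\le\frac43\sqrt{2q/p}$. If $q\le2$, then $K_{p,q}\le\sqrt3$. If
$p<2<q$, then
$K_{p,q}\le K_{1,2}K_{2,q}\le\frac43\sqrt{3q}\le\frac43\sqrt{6q/p}$.
Each of these bounds is at most $4\sqrt{q/p}$.
\end{proof}

\section{Two-sided moment bounds and the asymptotically sharp
constant}\label{Ssharp}

In this section we complete the proof of Theorem~\ref{Tmain}. For a
probability measure $\nu$ on $\{\pm1\}^n$, let
$H(\nu):=\E_\nu\log(d\nu/d\mu)$ be its relative entropy. If $\nu$ is
$\mu$ conditioned on a nonempty set $A$, then $H(\nu)=\log(1/\mu(A))$.

\subsection{A coupling, and the moments of an individual sum}

The next lemma couples $m$ samples from $\nu$ so that the martingale part
of their sum is bounded independently of $m$.

\begin{lemma}\label{Lcouple}
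Let $\nu$ be a probability measure on $\{\pm1\}^n$, and let $m\ge1$.
There are random vectors $Y^1,\dots,Y^m$, each with law $\nu$, and random
vectors $B^1,\dots,B^m,M\in[-1,1]^n$, such that
\[
\sum_{j=1}^mY^j=\sum_{j=1}^mB^j+2M,\qquad \E F(M)=F(0),
\]
and $\E B^j=\E Y^j$ and $\E|B^j|^2\le2H(\nu)$ for every $j$.
\end{lemma}

\begin{proof}
Let $b_i(y_1,\dots,y_{i-1})$ be the conditional mean under $\nu$ of the
$i$th coordinate given the earlier ones, defined as $0$ on null
histories. We construct the coordinates in order. Given the first $i-1$
coordinates of all the $Y^j$, put $B^j_i:=b_i(Y^j_1,\dots,Y^j_{i-1})$.
Then use Lemma~\ref{Lround}, with fresh randomness, to draw odd roundings
$Y^1_i,\dots,Y^m_i$ of $B^1_i,\dots,B^m_i$.

Conditionally on the whole past, $Y^j_i$ is a sign with mean $B^j_i$. So
$Y^j$ has law $\nu$, and $\E B^j=\E Y^j$. The variables
$M_i:=\frac12\sum_j(Y^j_i-B^j_i)$ lie in $[-1,1]$ and are martingale
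differences. Hence $\E\prod_{i\in I}M_i=0$ for every nonempty $I$, and
\eqref{Emulti} gives $\E F(M)=F(0)$. Finally, by the chain rule for
relative entropy,
\[
H(\nu)=\sum_{i=1}^n\E\Big[\tfrac{1+B^j_i}2\log(1+B^j_i)
+\tfrac{1-B^j_i}2\log(1-B^j_i)\Big]\ge\frac12\,\E|B^j|^2 .\qedhere
\]
\end{proof}

For $m=1$ we have $Y=B+M+M$. So by Proposition~\ref{Psub}, for every
$\nu$ there is a random vector $B\in[-1,1]^n$ with
\begin{equation}\label{Edrift}
\E_\nu f\le\E F(B)+2F(0),\qquad\E|B|^2\le2H(\nu).
\end{equation}
This is enough to determine all moments of $f$ up to absolute factors.

\begin{theorem}\label{Tmoments}
Let $x_1,\dots,x_n$ lie in an abelian metric group, and put
\[
\omega(t):=\max\{F(h):h\in[-1,1]^n,\ |h|\le t\}.
\]
Then $\frac1{16}\,\omega(\sqrt q)\le\|f\|_q\le6\,\omega(\sqrt q)$ for all
$q\ge1$.
\end{theorem}

In words, $\|f\|_q$ is comparable to the largest expected length of a sum
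with independent biased signs, whose vector of biases has Euclidean norm
at most $\sqrt q$.

\begin{proof}
Let $h\in[-1,1]^n$ with $|h|^2\le q$. Jensen's inequality for the density
$1+h_ir_i$ gives $\E(1+h_ir_i)^{1+1/q}\le(1+h_i^2)^{1/q}$. By
\eqref{Emulti}, H\"older's inequality and Theorem~\ref{Tmain}(1),
\[
F(h)\le\|f\|_{q+1}\prod_{i}(1+h_i^2)^{1/(q+1)}\le e\,\|f\|_{q+1}
\le4\sqrt2\,e\,\|f\|_q\le16\,\|f\|_q .
\]

For the upper bound, write $\omega:=\omega(\sqrt q)$. Since
$\omega\ge F(0)=\|f\|_1$, we may assume that $\omega>0$. Given
$h\in[-1,1]^n$, apply $F(h)\le kF(h/k)$ with the least odd
$k\ge|h|/\sqrt q$. This gives $F(h)\le(2+|h|/\sqrt q)\,\omega$, so by
\eqref{Edrift},
\[
\E_\nu f\le\big(4+\sqrt{2H(\nu)/q}\big)\,\omega\qquad\text{for all }\nu .
\]
Taking $\nu$ to be $\mu$ conditioned on a superlevel set of $f$, we get
\[
\mu\big(f\ge(4+t/\sqrt q)\,\omega\big)\le e^{-t^2/2},\qquad t\ge0 .
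\]
A nonnegative variable with tail $e^{-t^2/2}$ has $L^q$-norm
$\sqrt2\,\Gamma(1+q/2)^{1/q}\le\sqrt{2q}$. Hence
$\|f\|_q\le(4+\sqrt2)\,\omega$.
\end{proof}

\begin{remark}
In a Banach space, Jensen's inequality, symmetrization and contraction
give $0\le F(h)-\|\sum_ih_ix_i\|\le2F(0)$ on $[-1,1]^n$. By duality, the
maximum of $\|\sum_ih_ix_i\|$ over $h\in[-1,1]^n$ with $|h|\le t$ is the
functional $K^w_{1,2}((x_i),t)$ of \cite{DM}. So in this case
Theorem~\ref{Tmoments} is \cite[Corollary~3]{DM}. The formulation through
$\omega$ needs no linear functionals, and a torsion group has none except
zero.
\end{remark}

\subsection{The Gaussian constant for bounded $p$}

Part (2) of Theorem~\ref{Tmain} follows from the next estimate.

\begin{prop}\label{Plaplace}
Let $1\le p\le p_0$ and $\|f\|_p=1$. Then, with $C$ depending only on
$p_0$,
\[
\log\E_\mu e^{\theta f}\le\frac{\theta^2}{2\gamma_p^2}+C\theta^{5/3},
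\qquad\theta\ge1 .
\]
\end{prop}

To prove it we maximize $F$ minus a convex penalty. The gradient of the
penalty at a maximizer gives a linear form that $f$ nearly dominates, and
this bounds the size of the maximizer. We make the penalty steeper
outside the cube. Then only the small coefficients of the linear form
contribute to the main term, and the central limit theorem applies to
them.

\begin{proof}
Below, $C$ denotes constants depending only on $p_0$. Put
$L:=\theta^{1/3}\ge1$ and
\[
\phi(t):=\frac{t^2}2+\frac{L-1}2\,(|t|-1)_+^2,\qquad
\Phi(h):=\sum_{i=1}^n\phi(h_i).
\]
Then $\phi'$ is $L$-Lipschitz. Also $\phi=(\phi')^2/2$ on $[-1,1]$, and
$\phi=\frac12+((\phi')^2-1)/(2L)$ elsewhere. Therefore
\begin{equation}\label{Ephi}
\phi(t)\le\frac12\min\{\phi'(t)^2,1\}+\frac{\phi'(t)^2}{2L}.
\end{equation}
For $s>0$, define
\[
\Lambda(s):=\max_{h\in\R^n}\big(F(h)-\Phi(h)/s\big).
\]
Proposition~\ref{Psub} with the least odd $k\ge|h|$, and
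Theorem~\ref{Tmoments} with $q=1$, give
$F(h)\le(2+|h|)\,\omega(1)\le16(2+|h|)$ on $\R^n$. Since
$\Phi(h)\ge|h|^2/2$, the maximum is attained, and
\begin{equation}\label{Ecrude}
\Lambda(s)\le32+128s .
\end{equation}
In Steps 1 and 2 we fix $s\ge L$ and a maximizer $h$ for $\Lambda(s)$,
and put
\[
\delta:=\sqrt{L/s}\le1,\qquad\xi:=\nabla\Phi(h)/s,\qquad
\ell(y):=\langle\xi,y\rangle .
\]

\noindent\textbf{Step 1.} We claim that $\|\ell\|_p\le1+C\delta$.

As $h$ is a maximizer and $\nabla\Phi$ is $L$-Lipschitz, every $z\in\R^n$
satisfies
\begin{equation}\label{Etouch}
F(h-z)\le F(h)+\frac{\Phi(h-z)-\Phi(h)}s
\le F(h)-\ell(z)+\frac{\delta^2}2|z|^2 .
\end{equation}
Choose an even integer $m\in[1/\delta,3/\delta]$. Given $\nu$, take the
vectors from Lemma~\ref{Lcouple} and put $z:=\sum_jB^j$. Then
$\E\,\ell(z)=m\,\E_\nu\ell$ and $\E|z|^2\le2m^2H(\nu)$. The decomposition
\[
h=(h-z)+Y^1+\dots+Y^m+(-M)+(-M)
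\]
has an odd number of terms. So by Proposition~\ref{Psub} and
\eqref{Etouch},
\begin{align*}
F(h)&\le\E F(h-z)+m\,\E_\nu f+2F(0)\\
&\le F(h)-m\,\E_\nu\ell+\delta^2m^2H(\nu)+m\,\E_\nu f+2 .
\end{align*}
Thus $\E_\nu(\ell-f)\le\delta\,(3H(\nu)+2)$ for all $\nu$. Conditioning
$\mu$ on a superlevel set of $\ell-f$ gives
\[
\mu\big(\ell-f\ge\delta(3t+2)\big)\le e^{-t},\qquad t\ge0,
\]
and so $\|(\ell-f)_+\|_p\le C\delta$. Since $\ell$ is odd and $f$ is
even,
\[
|\ell(y)|\le f(y)+(\ell-f)_+(y)+(\ell-f)_+(-y).
\]
The claim follows.\medskip

\noindent\textbf{Step 2.} We claim that
\begin{equation}\label{Eslope}
\frac{\Phi(h)}{s^2}\le\frac1{2\gamma_p^2}+C\sqrt{\frac Ls}+\frac CL .
\end{equation}

Put $a_i:=\min\{|\xi_i|,1/s\}$. By \eqref{Ephi},
$\Phi(h)/s^2\le|a|^2/2+|\xi|^2/(2L)$. By Step 1 and the scalar Khinchin
inequality,
\[
|a|\le|\xi|=\|\ell\|_2\le\sqrt3\,\|\ell\|_p\le C .
\]
It remains to show that $\gamma_p|a|\le1+C\delta$, and we may assume that
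$a\ne0$.

Let $W:=\langle a,r\rangle/|a|$. Its coefficients are at most
$\beta:=1/(s|a|)$. By the Berry--Esseen theorem, the distribution
functions of $W$ and $Z$ differ by at most $\beta$. Hence for $t>0$,
\[
\PP(|Z|>t)-\PP(|W|>t)\le\min\{2\beta,\PP(|Z|>t)\}
\le\sqrt{2\beta\,\PP(|Z|>t)} .
\]
Integrating against $pt^{p-1}\,dt$ gives
$\|W\|_p^p\ge\gamma_p^p(1-C\sqrt\beta)$, and therefore
$\|W\|_p\ge\gamma_p(1-C\sqrt\beta)$. Next,
$\|\langle a,r\rangle\|_p\le\|\ell\|_p$, because the $L^p$-norm of a real
Rademacher sum is even and convex in each coefficient. Thus
\[
\gamma_p|a|\le\|\ell\|_p+C\sqrt{|a|/s}\le1+C\delta,
\]
which proves \eqref{Eslope}.\medskip

\noindent\textbf{Step 3.}
The function $\Lambda$ is finite and is convex in $1/s$, so it is locally
Lipschitz on $(0,\infty)$. If $h$ is a maximizer at $s$, then
$s'\mapsto F(h)-\Phi(h)/s'$ touches $\Lambda$ from below at $s$. So
$\Lambda'(s)=\Phi(h)/s^2$ wherever the derivative exists. Integrate
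\eqref{Eslope} over $[L,\theta]$, and use \eqref{Ecrude} at $s=L$:
\[
\Lambda(\theta)\le\frac\theta{2\gamma_p^2}
+C\Big(L+\sqrt{L\theta}+\frac\theta L\Big)
\le\frac\theta{2\gamma_p^2}+C\theta^{2/3}.
\]
For $B\in[-1,1]^n$ we have $\Phi(B)=|B|^2/2$, so
$F(B)\le\Lambda(\theta)+|B|^2/(2\theta)$. By \eqref{Edrift},
$\E_\nu f\le\Lambda(\theta)+2+H(\nu)/\theta$ for all $\nu$. Taking
$d\nu/d\mu$ proportional to $e^{\theta f}$, we conclude that
\[
\log\E_\mu e^{\theta f}=\theta\,\E_\nu f-H(\nu)
\le\theta\big(\Lambda(\theta)+2\big)
\le\frac{\theta^2}{2\gamma_p^2}+C\theta^{5/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}(2)]
By part (1) we may assume that $q\ge2$. Rescale the metric so that
$\|f\|_p=1$. We use the elementary inequality
\begin{equation}\label{Epower}
u^q\le\Big(\frac q{e\theta}\Big)^qe^{\theta u},\qquad u\ge0,\ \theta>0,
\end{equation}
with $\theta:=\gamma_p\sqrt q\ge2/\sqrt\pi>1$.
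Proposition~\ref{Plaplace} gives
\[
\|f\|_q\le\frac{\sqrt{q/e}}{\gamma_p}\,\exp\big(Cq^{-1/6}\big),
\]
and the result follows from \eqref{Estirling}.
\end{proof}

\subsection{An extremal group for large $p$}

We next show that the function $\kappa$ cannot be lowered. One metric
group serves for all values of $\lambda$.

\begin{prop}\label{Pexample}
If $1\le p\le q$, $p\to\infty$ and $q/p\to\lambda\in[1,\infty)$, then
$\liminf K_{p,q}\ge\kappa(\lambda)$.
\end{prop}

\begin{proof}
On $\G:=\R\times\Z/2\Z$, give $0$ length zero, and give each nonzero
element $(s,j)$ the length
\[
\min\big\{k\exp(s^2/(2k^2)):k\in\Z_{>0},\ k\equiv j\bmod2\big\}\ge1 .
\]
This length is even. It is subadditive because $w(s):=e^{s^2/2}$ is
convex, so that
\[
(k+k')\,w\Big(\frac{s+s'}{k+k'}\Big)\le k\,w(s/k)+k'\,w(s'/k').
\]
Hence it defines a translation-invariant metric. Let $\psi(s)$ be the
length of $(s,1)$. The function $\psi$ is continuous and increasing in
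$|s|$, and $\psi(s)\le\min\{e^{s^2/2},\sqrt e\,(|s|+2)\}$.

Take $n$ odd and $x_i:=((pn)^{-1/2},1)$ for all $i$. Then
$f(r)=\psi((pn)^{-1/2}\sum_ir_i)$. Let $n\to\infty$. Since $\psi$ grows
at most linearly, the central limit theorem and uniform integrability
give
\begin{equation}\label{Eratio}
K_{p,q}\ge\frac{\|\psi(Z/\sqrt p)\|_q}{\|\psi(Z/\sqrt p)\|_p}.
\end{equation}
The denominator is at most $1+o(1)$, because $\psi(s)e^{-s^2/2}\le1$ and
so
\[
\E\,\psi(Z/\sqrt p)^p
=\sqrt{\frac p{2\pi}}\int_\R\big(\psi(s)e^{-s^2/2}\big)^p\,ds
\le\sqrt p\;\E\,\psi(Z).
\]

For the numerator, let $k,\alpha$ be as in Definition~\ref{Dkappa}, and
choose $s>0$ such that
\[
k\exp\Big(\frac{s^2}{2k^2}\Big)=(k+2)\exp\Big(\frac{s^2}{2(k+2)^2}\Big).
\]
The function $t\mapsto t\exp(s^2/(2t^2))$ is strictly decreasing on
$(0,s]$ and strictly increasing on $[s,\infty)$. So the common value
above is its minimum over the odd positive integers, namely $\psi(s)$.
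Taking the geometric mean of the two sides with weights $1-\alpha$ and
$\alpha$ gives $\psi(s)=\kappa(\lambda)e^{s^2/(2\lambda)}$. The numerator
in \eqref{Eratio} is therefore at least
\[
\psi(s)\,\PP(|Z|\ge s\sqrt p)^{1/q}\longrightarrow
\psi(s)e^{-s^2/(2\lambda)}=\kappa(\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}(3)]
It suffices to prove \eqref{Easymp} along a subsequence of any given
sequence of pairs $(p,q)$ with $q\to\infty$. So we may assume that
$q/p\to\lambda\in[1,\infty]$, and that $p$ is either bounded or tends to
infinity.

If $p$ is bounded, then $\kappa(q/p)/\sqrt{q/p}\to1$, and \eqref{Easymp}
follows from parts (1) and (2).

If $p\to\infty$, then by \eqref{Estirling} we must show that
$K_{p,q}\sim\kappa(q/p)$. Part (1) gives
$K_{p,q}\le\kappa((q-1)/(p-1))\sim\kappa(q/p)$, by the continuity of
$\kappa$ if $\lambda<\infty$ and by \eqref{Ekappa} if $\lambda=\infty$.
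The matching lower bound is Proposition~\ref{Pexample} if
$\lambda<\infty$. If $\lambda=\infty$, it is
$K_{p,q}\ge\gamma_q/\gamma_p\sim\kappa(q/p)$.
\end{proof}

\section{Non-abelian metric groups}

We end by asking what remains of \eqref{Emain} when the group is not
commutative. The following answer covers word metrics on finitely
generated groups, and left-invariant Riemannian metrics on connected Lie
groups.

\begin{theorem}\label{Tnonab}
Let $1\le p\le q<\infty$. Let $\G$ be a group with a left-invariant
metric $d$, let $g_1,\dots,g_n\in\G$, and put
$f:=d(1,g_1^{r_1}\cdots g_n^{r_n})$. Then
\[
\|f\|_q\le76\,\frac q{p+\log q}\,\|f\|_p .
\]
For all such $p,q$, there is an example in a free group with a
bi-invariant metric for which
\[
\|f\|_q\ge10^{-4}\,\frac q{p+\log q}\,\|f\|_p>0 .
\]
\end{theorem}

Step 2 below is a version of the Hoffmann-J{\o}rgensen argument in the
form due to Klass and Nowicki \cite{KN} and to Hitczenko and
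Montgomery-Smith \cite{HM}. That argument was extended to metric
semigroups in \cite{KR1,Kh}. It concerns the whole path of partial
products, while we only control the endpoint, so we first recenter the
path. The example uses the counting quasimorphisms of Brooks \cite{Br}.

\begin{proof}
Write $a:=p+\log q$, so that $1\le a\le2q$.\medskip

\noindent\textbf{Step 1.}
We may assume that $\|f\|_p=1$. For $0\le i\le j\le n$, put
$P_{ij}:=g_{i+1}^{r_{i+1}}\cdots g_j^{r_j}$. Then
$f=d(P_{0j}^{-1},P_{jn})$, and the two arguments are independent. By
Fubini's theorem there are deterministic $o_j\in\G$ with
$\|d(o_j,P_{jn})\|_p\le1$, and we can take $o_0=o_n=1$. Define
\[
\rho_{ij}:=d(P_{0i}o_i,P_{0j}o_j)=d(o_i,P_{ij}o_j).
\]
By the first expression, these numbers satisfy the triangle inequalities.
By the second, $\rho_{ij}$ depends only on $r_{i+1},\dots,r_j$. We have
$\rho_{0n}=f$ and $\|\rho_{jn}\|_p\le1$, and so $\E\rho_{j-1,j}\le2$. As
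$\rho_{j-1,j}$ is a nonnegative function of one sign, it follows that
$\rho_{j-1,j}\le4$.\medskip

\noindent\textbf{Step 2.}
With $\min\emptyset=\infty$, put
\[
\tau:=\min\{j:\rho_{0j}>12\},\qquad T_i:=\min\{j>i:\rho_{ij}>24\}.
\]
By Markov's inequality, $\PP(\rho_{jn}>6)\le\eta:=6^{-p}$ for all $j$.
The events $\{\tau=j\}$ and $\{\rho_{jn}\le6\}$ are independent, and
together they imply $\rho_{0n}>6$. Hence $(1-\eta)\PP(\tau\le n)\le\eta$.
The numbers $\pi_j:=\PP(\tau=j)/\PP(\tau>n)$ therefore satisfy
\[
\sum_{j=1}^n\pi_j\le\frac\eta{1-2\eta}\le e^{-p}.
\]
For $i<j\le n$, the events $\{\tau>i\}$ and $\{T_i\le j\}$ are
independent, and together they imply $i<\tau\le j$. Thus
\begin{equation}\label{Edom}
\PP(T_i\le j)\le\pi_{i+1}+\dots+\pi_j .
\end{equation}

Let $N_i$ be the number of finite terms in the sequence
$T_i,T_{T_i},\dots$, stopped on reaching $\infty$. By Step 1,
$f\le28N_0+24$. Put $z:=e^a=qe^p$ and $v_i:=\prod_{j=i+1}^n(1+z\pi_j)$.
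We show by downward induction that $\E z^{N_i}\le v_i$; the case $i=n$ is
trivial. Since $\{T_i=j\}$ is independent of $N_j$,
\[
\E z^{N_i}\le1+z\sum_{j=i+1}^n\PP(T_i=j)\,v_j
\le1+z\sum_{j=i+1}^n\pi_jv_j=v_i .
\]
The second inequality follows from \eqref{Edom} by summation by parts,
because the $v_j$ are positive and nonincreasing. Hence
$\E e^{aN_0}\le\exp(ze^{-p})=e^q$, and \eqref{Epower} gives
$\|N_0\|_q\le q/a$. So $\|f\|_q\le28q/a+24\le76q/a$.\medskip

\noindent\textbf{Step 3.}
For the example, put $m:=\lceil q/a\rceil$, $b:=\lceil2a\rceil\ge2$ and
$n:=mb$. Let $\G$ be the free group on $g_1,\dots,g_n$, and let
$w_j:=g_{(j-1)b+1}\cdots g_{jb}$ for $1\le j\le m$. Define $\varphi(g)$
to be the number of occurrences of $w_1,\dots,w_m$ in the reduced word of
$g$, minus the number of occurrences of their inverses. Then
$\varphi(g^{-1})=-\varphi(g)$.

Each letter $g_i^{\pm1}$ appears exactly once among the words
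$w_j^{\pm1}$, so distinct occurrences cannot overlap. Cutting a reduced
word in two therefore destroys at most one occurrence. Any $u,v\in\G$ can
be written as $u=u'c$ and $v=c^{-1}v'$, where these products and $u'v'$
are reduced. It follows that $|\varphi(uv)-\varphi(u)-\varphi(v)|\le3$,
and hence that $|\varphi(ugv)-\varphi(uv)-\varphi(g)|\le9$. So
\[
d(g,g'):=\mathbf 1_{g\ne g'}+\sup_{u,v\in\G}|\varphi(ugv)-\varphi(ug'v)|
\]
is a bi-invariant metric, with $|\varphi(g)|\le d(1,g)\le|\varphi(g)|+10$.

The word $g_1^{r_1}\cdots g_n^{r_n}$ is reduced. It contains no
$w_j^{-1}$, since its indices increase and $b\ge2$. So the value $N$ of
$\varphi$ on it is binomial with parameters $m$ and $2^{-b}$. As
$m\le2q$ and $2^{-b}\le e^{-p}/q$, we have
$\E e^{pN}\le\exp(m2^{-b}e^p)\le e^2$. Since $N\le e^{N-1}$, this gives
$\|f\|_p\le\|N\|_p+10\le e+10\le13$. On the other hand,
$n\le(q/a+1)\cdot3a\le9q$, so
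\[
\|f\|_q\ge m\,\PP(N=m)^{1/q}=m\,2^{-n/q}\ge2^{-9}\,q/a .
\]
As $13\cdot2^9<10^4$, the proof is complete.
\end{proof}

\end{document}
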